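# Adaptively Iterative Soft Thresholding Attains the Phase Transition of Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively iterative thresholding (AIT) algorithms seek a sparse solution of $y=Ax$, $A\in\mathbf R^{M\times N}$, by thresholding each gradient step at its $(k+1)$-th largest magnitude. For the soft algorithm, the published guarantees need a number of equations quadratic in the true sparsity $k^*$. We prove that this algorithm matches Basis Pursuit on Gaussian matrices, provided that $k$ is deliberately overestimated and the step size is suitably chosen.

First, suppose the threshold is not allowed to increase. Then the choice $k=M-1$ succeeds up to the phase transition of Basis Pursuit, for every signal and for correlated as well as independent columns. No knowledge of the sparsity or of the covariance is used.

Second, with the unmodified threshold rule and $M/N\to0$, the algorithm recovers a given signal from $(2+\varepsilon)k^*\log(N/M)$ equations. It recovers all $k^*$-sparse signals from $(2e+\varepsilon)k^*\log(N/M)$ equations. These are the weak and strong Donoho–Tanner thresholds, and the rate of linear convergence depends only on $\varepsilon$.

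## 1. Introduction

Many tasks in signal processing, notably compressed sensing [1], [2], ask for a sparse vector satisfying

$$y=Ax,\tag{1.1}$$

where $A\in\mathbf R^{M\times N}$ and $M<N$. Minimizing the number of nonzero components is NP-hard. One therefore uses either a greedy method, such as orthogonal matching pursuit [3] or CoSaMP [4], or a relaxed method. The standard relaxation is Basis Pursuit (BP) [5],

$$\min_x\|x\|_1\quad\text{s.t.}\quad y=Ax.\tag{1.2}$$

For Gaussian matrices, BP passes abruptly from failure to success as $M$ crosses an explicit value [6], [7]. This phase transition is the usual benchmark for other methods.

Iterative thresholding algorithms [8] are attractive for large problems, since an iteration costs two matrix-vector products. Their main difficulty is the choice of the threshold. A popular strategy is to specify a sparsity level $k$ and to threshold at the $(k+1)$-th largest magnitude. It has been used for hard [9], soft [10] and half [11] thresholding. Zeng, Lin and Xu [12] named the resulting class AIT algorithms. For the soft algorithm they proved convergence when $k^*\le k<1/(4\mu)$, where $\mu$ is the coherence of $A$.

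That analysis and its sequel [13] leave two questions open.

- **Can an AIT algorithm work with as few equations as BP?** For the soft algorithm and Gaussian $A$, the conditions of [10], [12], [13] need $M$ of order at least $(k^*)^2$. Moreover, the tuned thresholding schemes tested in [14] stay below the transition of BP, a gap that motivated approximate message passing [15].
- **How should $k$ be specified when $k^*$ is unknown?** The advice in [12] is to estimate $k^*$ as tightly as possible, with $O(\sqrt M)$ as a default.

In this paper we answer both questions for the soft algorithm. It reaches the phase transition of BP, and it does so when $k$ is well above $k^*$. With a nonincreasing threshold, one may simply take $k=M-1$.

The proofs rest on two tools. The first is a moment inequality for the face of a randomly projected polytope that is nearest to the origin. It bounds the number of active columns along the entire Lasso path. The second is a function that adaptive soft thresholding never increases, although this operation can increase the Euclidean error.

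Section 2 describes the algorithms and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 discusses related work, and Section 7 concludes.

## 2. Adaptively Iterative Thresholding Algorithms

### 2.1. Notion and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_i$ for a column of $A$, and $A_I$ for a column submatrix. The $n$-th largest magnitude of a vector $z$ is $|z|_{[n]}$, and

$$\|z\|_{(n)}=|z|_{[1]}+\dots+|z|_{[n]}.$$

Throughout, $y=Ax^*$, where $x^*\ne0$ has support $I^*$ of size $k^*$. Its dynamic range is $Dr=\max_{I^*}|x_i^*|/\min_{I^*}|x_i^*|$.

Our random model is

$$A=M^{-1/2}G\,\Sigma^{1/2},\tag{2.1}$$

where $G$ has independent $N(0,1)$ entries and $\Sigma$ is positive definite with condition number $\kappa$. The columns are not renormalized. Let $\mathcal D$ be the cone generated by $\{x-x^*:\|x\|_1\le\|x^*\|_1\}$. The *statistical dimension* of the problem is

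$$d=\mathbb E\,\|\Pi_{\Sigma^{1/2}\mathcal D}\,g\|^2,\qquad g\sim N(0,I_N),$$

where $\Pi$ denotes the Euclidean projection.

By [7], the phase transition of BP is at $M=d$. In particular, BP fails to recover $x^*$ with probability at least $1-1/N$ if $\sqrt M\le\sqrt d-C\sqrt{\log N}$, for an absolute constant $C$. When $\Sigma=I$ and $k^*,M,N$ grow proportionally, $M=d$ is the weak Donoho–Tanner curve.

### 2.2. AIT Algorithms

Let $S_\tau(u)=\operatorname{sign}(u)(|u|-\tau)_+$ act componentwise. Given a level $k<M$ and a step size $s>0$, the soft algorithm starts from $x^{(0)}=0$ and iterates

$$z^{(t+1)}=x^{(t)}+sA^T(y-Ax^{(t)}),\qquad x^{(t+1)}=S_{\tau^{(t+1)}}(z^{(t+1)}).\tag{2.2}$$

We consider two ways of setting the threshold.

**Plain rule.**

$$\tau^{(t+1)}=|z^{(t+1)}|_{[k+1]}.\tag{2.3}$$

This is the rule of [10], [12], where $s=1$. General step sizes were considered in [13].

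**Monotone rule.** With $\tau^{(0)}=\infty$,

$$\tau^{(t+1)}=\min\left\{\tau^{(t)},\ \max\left\{|z^{(t+1)}|_{[k+1]},\ \frac{\|z^{(t+1)}-x^{(t)}\|}{2\sqrt N}\right\}\right\}.\tag{2.4}$$

Running minima of an order statistic have been used for half thresholding [11] and for reweighted least squares [16]. The second term of the maximum is a safeguard against an accidental collapse of the threshold.

## 3. Convergence Analysis of AIT Algorithms

The first main result concerns the monotone rule.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Fix $x^*$, let $A$ follow (2.1), and suppose that*

$$m\ge C\sqrt{M\log(N\kappa)}\qquad\text{and}\qquad\sqrt{Md}+2m\le k<M.\tag{3.1}$$

*Run the monotone rule with $s=\|A\|^{-2}$. With probability at least $1-Ce^{-cm^2/M}$, there are $B<\infty$ and $q<1$ such that*

$$\|x^{(t)}-x^*\|\le Bq^t\|x^*\|\qquad\text{for all }t\ge0.\tag{3.2}$$

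*If moreover $m\ge\varepsilon N$, $k+1\le M-\varepsilon N$ and $\kappa\le1/\varepsilon$, then $B$ and $q$ depend only on $\varepsilon$.*

Up to the error term $m$, every level between $\sqrt{Md}$ and $M$ is therefore admissible. This interval is nonempty exactly when $M>d$, that is, when BP succeeds. Its upper end does not depend on the signal. Taking $2m=M-1-\sqrt{Md}$ gives an algorithm with nothing to tune.

**Corollary 1.** *There is an absolute constant $C'$ such that, if*

$$\sqrt M\ge\sqrt d+C'\sqrt{\log(N\kappa)},$$

*then the monotone rule with $k=M-1$ and $s=\|A\|^{-2}$ converges linearly to $x^*$ with probability at least $1-1/N$.*

The second main result concerns the plain rule, whose iterates are all $k$-sparse. Put

$$L=\max_{|I|\le3k+1}\|A_I\|^2\le\|A\|^2.$$

**Theorem 2.** *Let $\Sigma=I$, fix $0<\varepsilon\le1$, and put $\ell=\log(N/M)$. Let $M\to\infty$ with $\ell\to\infty$ and $\log N=o(M)$. Run the plain rule with*

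$$\frac{200M}{\varepsilon^2\ell}\le k\le\frac M2,\qquad0<s\le\frac{\varepsilon}{10L}.$$

*With probability tending to one, (3.2) holds with $B=\sqrt2$ and some $q<1$*

*(i) for any prescribed $x^*$ with $M\ge2(1+\varepsilon)k^*\ell$;*

*(ii) simultaneously for all $x^*$ with $M\ge2e(1+\varepsilon)k^*\ell$.*

*If $k$ is the smallest admissible integer, then $s$ and $q$ can be taken to depend only on $\varepsilon$.*

The constants $2$ and $2e$ are those of the weak and strong thresholds of BP [6].

Whenever $B$ and $q$ depend only on $\varepsilon$, (3.2) shows that the support of $x^{(t)}$ contains $I^*$ after $O_\varepsilon(\log(2k^*Dr))$ iterations. The corresponding bound in [12] grows linearly in $k^*$.

Both theorems take $k$ well above $k^*$. The next proposition shows why the exact sparsity is a poor choice.

**Proposition 1.** *Let $k=k^*$, let $W=A_{I^*}^TA_{I^*}$ be invertible, and put $\sigma=\operatorname{sign}(x^*_{I^*})$. If*

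$$\|A_{(I^*)^c}^TA_{I^*}W^{-1}\sigma\|_\infty>1,\tag{3.3}$$

*then $x^*$ is an unstable fixed point of the plain rule for every $s>0$.*

**Proof.** By continuity there is $\nu>0$ such that $v=(W+\nu I)^{-1}\sigma$ satisfies $\|A_{(I^*)^c}^TA_{I^*}v\|_\infty=1$. Extend $v$ by zeros. There is $c_0>0$ such that, for $0<c\le c_0$, a step from $x^*-cv$ has threshold $sc$ and keeps the signs $\sigma$. Since $Wv-\sigma=-\nu v$, it leads to $x^*-(1+s\nu)cv$. So an arbitrarily small $c$ grows until it exceeds $c_0$. ∎

**Remark 1.** Let $\Sigma=I$ and $w=A_{I^*}W^{-1}\sigma$. Then $\|w\|\ge k^*/\|A_{I^*}\sigma\|=(1-o(1))\sqrt{k^*}$ in probability, and $w$ is independent of the other columns. Hence (3.3) holds with probability tending to one if $M\to\infty$, $N-k^*\to\infty$ and $M\le(2-\varepsilon)k^*\log(N-k^*)$. This is the sign-recovery threshold of the Lasso [17]. The range includes the whole regime in which $k^*$, $M$ and $N$ are proportional.

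## 4. Proof of Theorem 1

We use three standard facts about a standard Gaussian matrix $G$ with $M$ rows. The first two follow from Gordon's inequalities [18], [19] and Gaussian concentration, and each fails with probability at most $e^{-u^2/2}$. The third follows by multiplying the volume of a ball by the maximal density.

- **(G1)** The restriction of $G$ to a fixed $n$-dimensional subspace has norm at most $\sqrt M+\sqrt n+u$.
- **(G2)** $\|Gh\|\ge(\sqrt{M-1}-\sqrt d-u)\|h\|$ for all $h\in\Sigma^{1/2}\mathcal D$.
- **(G3)** The law $N(0,\sigma^2I_n)$ gives any ball of radius $R$ mass at most $\big(\sqrt e\,R/(\sigma\sqrt n)\big)^n$.

We parametrize the Lasso path by its $l_1$ deficit. For $0\le\Delta\le\|x^*\|_1$, let $x_\Delta$ solve

$$\min_x\|y-Ax\|\quad\text{s.t.}\quad\|x\|_1\le\|x^*\|_1-\Delta.\tag{4.1}$$

The residual $r_\Delta=y-Ax_\Delta$ is unique. The set of nearly active columns is

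$$E_\theta(\Delta)=\{i:\ |\langle A_i,r_\Delta\rangle|\ge(1-\theta)\|A^Tr_\Delta\|_\infty\}.$$

Lemma 1 shows that the algorithm converges if all these sets have fewer than $k$ elements. Lemmas 2 and 3 bound their size for a fixed $\Delta$, and Lemma 4 passes to all $\Delta$.

**Lemma 1.** *Let $A$ be any matrix, $0<s\le\|A\|^{-2}$, $\varrho>0$, $0<\theta\le1/2$ and $0<m\le k$. Assume that*

*(a) $\|A(x-x^*)\|\ge\varrho\|x-x^*\|$ whenever $\|x\|_0\le k$ or $\|x\|_1\le\|x^*\|_1$;*

*(b) $|E_\theta(\Delta)|\le k-m$ for all $0<\Delta\le\|x^*\|_1$.*

*Then the monotone rule satisfies (3.2), with $B$ and $q$ depending only on positive lower bounds for $s\varrho^2$, $\theta$ and $m/N$.*

**Proof.** Multiplying $A$, $y$ and $\varrho$ by $\sqrt s$, we may assume $s=1$ and $\|A\|\le1$. Put

$$g^{(t)}=A^T(y-Ax^{(t)}),\qquad F_\tau(x)=\tfrac12\|y-Ax\|^2+\tau\|x\|_1.$$

The proximal gradient inequality [20, Lemma 2.3] gives, for every $u$ and for $\tau=\tau^{(t+1)}$,

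$$2\big(F_\tau(x^{(t+1)})-F_\tau(u)\big)\le\|x^{(t)}-u\|^2-\|x^{(t+1)}-u\|^2.\tag{4.2}$$

If $\tau>0$ and $F_\tau(x)\le F_\tau(x^*)$, then $\|x\|_1\le\|x^*\|_1$ and $\|A(x-x^*)\|^2\le2\tau\sqrt N\|x-x^*\|$. By (a), such an $x$ satisfies

$$\|x-x^*\|\le2\sqrt N\tau/\varrho^2.\tag{4.3}$$

*Step 1: the threshold controls the error.* We show by induction that

$$\|x^{(t)}-x^*\|\le3\sqrt N\tau^{(t)}/\varrho^2\qquad(t\ge1).\tag{4.4}$$

Write $\tau=\tau^{(t+1)}$ and $h=x^{(t+1)}-x^*$.

Suppose first that $\tau<\tau^{(t)}$, as is the case for $t=0$. By (2.4), $x^{(t+1)}$ is $k$-sparse and $\|g^{(t)}\|\le2\sqrt N\tau$. The identity

$$g^{(t+1)}=(I-A^TA)g^{(t)}+A^TA(z^{(t+1)}-x^{(t+1)})$$

gives $\|g^{(t+1)}\|\le3\sqrt N\tau$. Then (4.4) follows from $\varrho^2\|h\|^2\le\|Ah\|^2=-\langle g^{(t+1)},h\rangle$.

Suppose next that $\tau=\tau^{(t)}$. If the error does not increase, (4.4) persists. Otherwise (4.2) gives $F_\tau(x^{(t+1)})<F_\tau(x^*)$. This forces $\tau>0$, and (4.3) applies.

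*Step 2: the threshold cannot stall.* Set

$$b=\frac5{\varrho^2},\qquad\alpha=\frac{\theta^2m}{36N},\qquad\eta=\frac\alpha{2b},\qquad T=\lceil b^2/\alpha\rceil.$$

We claim that, for every $t_0\ge1$,

$$\tau^{(t_0+T+1)}\le(1-\eta)\tau^{(t_0)}.\tag{4.5}$$

Let $\tau=\tau^{(t_0)}$. We may assume $\tau>0$ and $\tau^{(t_0+T)}\ge(1-\eta)\tau$.

Let $\hat x$ minimize $F_\tau$, and put $p=A^T(y-A\hat x)/\tau\in\partial\|\hat x\|_1$. Then $\hat x$ solves (4.1) with $\Delta=\|x^*\|_1-\|\hat x\|_1\ge0$. If $\Delta$ were zero, the residual would vanish, giving $p=0$ and $\hat x=0$, which contradicts $x^*\ne0$. So by (b), the set

$$E=\{i:|p_i|\ge1-\theta\}\subset E_\theta(\Delta)$$

has at most $k-m$ elements.

By (4.3) and (4.4), $\|x^{(t)}-\hat x\|\le b\sqrt N\tau$ for all $t\ge t_0$. Apply (4.2) with $u=\hat x$ for $t_0\le t<t_0+T$. Replacing $\tau^{(t+1)}$ by $\tau$ changes each difference of objective values by at most $\eta bN\tau^2$. Averaging, we find $t\in(t_0,t_0+T]$ with

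$$F_\tau(x^{(t)})-F_\tau(\hat x)\le\Big(\frac{b^2}{2T}+\eta b\Big)N\tau^2\le\alpha N\tau^2.$$

The left side equals

$$\tfrac12\|A(x^{(t)}-\hat x)\|^2+\tau\sum_i\big(|x_i^{(t)}|-p_ix_i^{(t)}\big).$$

Consequently,

$$\|g^{(t)}-\tau p\|^2\le2\alpha N\tau^2,\qquad\sum_{i\notin E}|x_i^{(t)}|\le\alpha N\tau/\theta.$$

If $i\notin E$ and $|z_i^{(t+1)}|>(1-\theta/2)\tau$, then $|g_i^{(t)}-\tau p_i|$ or $|x_i^{(t)}|$ exceeds $\theta\tau/4$. There are at most $(32+4)\alpha N/\theta^2=m$ such indices. Thus $|z^{(t+1)}|_{[k+1]}\le(1-\theta/2)\tau$. Also,

$$\frac{\|g^{(t)}\|}{2\sqrt N}\le\frac{1+\sqrt{2\alpha}}2\,\tau\le(1-\theta/2)\tau.$$

So $\tau^{(t+1)}\le(1-\theta/2)\tau\le(1-\eta)\tau$, which proves (4.5).

Finally, $\tau^{(1)}\le\|A^Ty\|/\sqrt k\le\|x^*\|/\sqrt m$. Together with (4.4) and (4.5), this gives (3.2). ∎

The next lemma is the key probabilistic step. It is proved by comparing the problem with one that has $2j$ more equations.

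**Lemma 2.** *Let $Q\subset\mathbf R^N$ be a polytope and $G$ a standard Gaussian matrix with any number $M$ of rows. Almost surely on the event $0\notin GQ$, the minimizer $h$ of $\|Gh\|$ over $Q$ is unique and lies in the relative interior of a face of dimension $n<M$. For every integer $j\ge1$,*

$$\mathbb E\left[\left(\frac{\sqrt M\,\|Gh\|}{(M-n+2j)\,\|h\|}\right)^{2j}\mathbf 1_{\{0\notin GQ\}}\right]\le1.\tag{4.6}$$

**Proof.** Almost surely, $G$ has maximal rank on the direction space and on the linear span of every face. Assume this, and assume $0\notin GQ$.

Take $h$ in the relative interior of the set of minimizers. Let $F$ be the face of $Q$ containing $h$ in its relative interior, and let $U$ be its direction space. All minimizers lie in $F$ and have the same image $Gh\ne0$, which is orthogonal to $GU$. Hence $\dim U<M$ and $0\notin\operatorname{aff}F$. Since $G$ is then injective on $U$, the minimizer is unique.

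Now fix a face $F$ of dimension $n<M$ with $0\notin\operatorname{aff}F$. Write $\operatorname{aff}F=\rho(u+U)$, where $\rho>0$ and $u$ is a unit vector orthogonal to $U$. The minimizer of $\|Gh\|$ over $\operatorname{aff}F$ is $h_F=\rho(u-b)$, where $b\in U$ is the least squares coefficient of $Gu$ on $G|_U$. Put

$$\xi=G(u-b),\qquad X=\|\xi\|^2,\qquad Y=(1+\|b\|^2)^{-1}.$$

Then

$$\frac{\|Gh_F\|^2}{\|h_F\|^2}=XY,\qquad G^T\xi=Xu+\sqrt X\,g,$$

where $g$ lies in $(\operatorname{span}F)^\perp$. The variables $g$, $X$ and $b$ are independent, with the following laws.

- Given $G$ on $\operatorname{span}F$, the vector $g$ is standard Gaussian.
- Given $G|_U$, the variable $X$ is $\chi^2_{M-n}$ and is independent of $b$.
- Given $G|_U$, we have $b\sim N(0,W^{-1})$, where $W=(G|_U)^TG|_U$.

The density of $b$ is thus proportional to $\mathbb E[(\det W)^{1/2}e^{-b^TWb/2}]$. Choose the first basis vector of $U$ along $b$, and let $g_1$ be its image under $G$. Then $(\det W)^{1/2}$ is $\|g_1\|$ times a variable independent of $g_1$. So the density is proportional to

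$$\mathbb E\big[\|g_1\|e^{-\|b\|^2\|g_1\|^2/2}\big]=(1+\|b\|^2)^{-(M+1)/2}\,\mathbb E\|g_1\|.$$

It follows that $Y\sim\mathrm{Beta}\big(\frac{M+1-n}2,\frac n2\big)$, with $Y=1$ if $n=0$. Therefore

$$c_n:=\mathbb E(XY)^j=\prod_{i=0}^{j-1}\frac{(M-n+2i)(M-n+1+2i)}{M+1+2i}\le\left(\frac{(M-n+2j)^2}M\right)^j.\tag{4.7}$$

Let $\mathcal E_F$ be the event that $h_F$ lies in the relative interior of $F$ and minimizes $\|Gh\|$ over $Q$. The second requirement says that

$$\langle Xu+\sqrt Xg,\ h'-h_F\rangle\ge0\qquad\text{for all }h'\in Q.$$

So $\mathcal E_F$ is a condition on $(b,X,g)$ that does not involve $M$.

When $M$ is replaced by $M+2j$, the joint density of $(b,X,g)$ is multiplied by $(XY)^j/c_n$. Indicating the number of rows by a subscript, we get

$$\mathbb E_M\big[(XY)^jc_n^{-1}\mathbf 1_{\mathcal E_F}\big]=\mathbb P_{M+2j}(\mathcal E_F).$$

Up to null sets, the events $\mathcal E_F$ partition $\{0\notin GQ\}$ in the model with $M$ rows. By uniqueness of the minimizer, they are also disjoint in the model with $M+2j$ rows. Summing over $F$ and using (4.7) proves (4.6). ∎

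Scaling $\Sigma$ changes neither $d$ nor the iterates in Theorem 1. From now on we assume $\kappa^{-1}I\preceq\Sigma\preceq I$ and put $a=3\sqrt{N/M}$. We next show that few inactive columns are nearly active.

**Lemma 3.** *Fix $0<\Delta\le\|x^*\|_1$ and an integer $1\le j<N$. Let $\theta=(j/N)^{3/2}/(240\sqrt\kappa)$. Then*

$$\mathbb P\big(\|A\|\le a,\ r_\Delta\ne0,\ |E_{2\theta}(\Delta)|\ge\|x_\Delta\|_0+j+2\big)\le2N\,3^{-j}.$$

**Proof.** For a proper index set $J$ of size $j+1$, let $r^J$ be the residual of (4.1) under the extra constraint $x_J=0$. Put $\lambda^J=\|A_{J^c}^Tr^J\|_\infty$. Both are functions of $y$ and $A_{J^c}$.

On the event in question, we can choose $J\subset E_{2\theta}(\Delta)$ avoiding the support of $x_\Delta$ and one maximizer of $|\langle A_i,r_\Delta\rangle|$. Then $r^J=r_\Delta\ne0$ and

$$(1-2\theta)\lambda^J\le|\langle A_i,r^J\rangle|\le\lambda^J\quad(i\in J),\qquad\lambda^J\le\frac{2a\|r^J\|}{\sqrt j}.\tag{4.8}$$

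The last inequality follows from the first and $\|A\|\le a$.

Fix $J$. Let $P$ be the projection onto a $j$-dimensional space of vectors supported on $J$ and orthogonal to $x^*$. Since $\Sigma\succeq\kappa^{-1}P$, we may write

$$A=A'+(\kappa M)^{-1/2}G'P,$$

where $G'$ is standard Gaussian and independent of $A'$. Both $y$ and $A_{J^c}$ are determined by $A'$. Given $A'$, the vector $A_J^Tr^J$ is an isotropic Gaussian on a $j$-dimensional affine space, with standard deviation $\sigma=\|r^J\|/\sqrt{\kappa M}$.

Condition (4.8) confines this vector to $2^{j+1}$ cubes, each inside a ball of radius $\theta\lambda^J\sqrt{2j}$. It also requires $\lambda^J/\sigma\le6\sqrt{\kappa N/j}$. By (G3), its probability is at most $2^{j+1}(14\theta\sqrt{\kappa N/j})^j$. There are at most $N(eN/j)^j$ sets $J$, and $28e/240<1/3$. ∎

The following discretization of the path does not depend on the dynamic range.

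**Lemma 4.** *Let $0<\varrho\le a$ and $0<\theta\le1/2$. There is a deterministic set $\mathcal N\subset(0,\|x^*\|_1]$ with*

$$|\mathcal N|\le17N^{5/2}(a/\varrho)^4\theta^{-2}$$

*and the following property. If $\|A\|\le a$ and $\|Ah\|\ge\varrho\|h\|$ on $\mathcal D$, then for each $0<\Delta\le\|x^*\|_1$ there is $\Delta'\in\mathcal N$ with $E_\theta(\Delta)\subset E_{2\theta}(\Delta')$.*

**Proof.** Put $b=a/\varrho$, $\zeta=\theta^2/(16b^3N^{3/2})$ and

$$\Psi(\Delta)=\sum_i\min\{|x_i^*|/\Delta,\ b\}.$$

This function is continuous and nonincreasing, with values in $[0,Nb]$. For each integer $n\ge0$, put into $\mathcal N$ the largest $\Delta'\le\|x^*\|_1$ with $\Psi(\Delta')\ge n\zeta$, if there is one. Then $|\mathcal N|\le Nb/\zeta+1$. Moreover, each $\Delta$ has a point $\Delta'\in\mathcal N$ with

$$\Delta'\ge\Delta,\qquad\Psi(\Delta)-\Psi(\Delta')\le\zeta.$$

Let $\psi(\Delta)=\|r_\Delta\|/\Delta$ and $v_\Delta=r_\Delta/\|r_\Delta\|$. Shrinking a minimizer towards zero shows that $\Delta\mapsto\|r_\Delta\|$ is $a$-Lipschitz. In particular, $\psi\le a$.

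The vector $h=x_\Delta-x^*$ lies in $\mathcal D$. It satisfies $\|h\|_1\ge\Delta$ and $\|r_\Delta\|^2\le\|A^Tr_\Delta\|_\infty\|h\|_1$. Therefore

$$\|h\|\le b\Delta,\qquad\psi(\Delta)\ge\frac\varrho{\sqrt N},\qquad\|A^Tv_\Delta\|_\infty\ge\frac\varrho{\sqrt N}.\tag{4.9}$$

Put $u=h/\Delta$, so that $\|u\|_\infty\le b$ and

$$\sum_i\big(|x_i^*/\Delta|-|x_i^*/\Delta+u_i|\big)\ge1.$$

The function $c\mapsto|c|-|c+u_i|$ is $2$-Lipschitz, and it is constant on each of $[b,\infty)$ and $(-\infty,-b]$. Replacing $\Delta$ by $\Delta'$ thus lowers the sum by at most $2\zeta$. So $x^*+\Delta'u$ is feasible for the deficit $(1-2\zeta)\Delta'$, and the Lipschitz bound gives

$$\psi(\Delta')\le\psi(\Delta)+2\zeta a.\tag{4.10}$$

In the other direction, $x^*+(\Delta/\Delta')(x_{\Delta'}-x^*)$ is feasible for the deficit $\Delta$ and has residual $(\Delta/\Delta')r_{\Delta'}$. Since $r_\Delta$ is the shortest vector in the convex set of feasible residuals,

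$$\langle r_\Delta,(\Delta/\Delta')r_{\Delta'}\rangle\ge\|r_\Delta\|^2.$$

Equivalently, $\langle v_\Delta,v_{\Delta'}\rangle\ge\psi(\Delta)/\psi(\Delta')$. With (4.9) and (4.10), this gives $\|v_\Delta-v_{\Delta'}\|^2\le4\zeta b\sqrt N$. Hence

$$\|A^T(v_\Delta-v_{\Delta'})\|_\infty\le\frac{\theta\varrho}{2\sqrt N}\le\frac\theta2\|A^Tv_\Delta\|_\infty.$$

The inclusion follows because $(1-3\theta/2)/(1+\theta/2)\ge1-2\theta$. ∎

The last lemma is standard and serves only to make the rates independent of the dimension.

**Lemma 5.** *For $C_0\ge1$ and $0<\eta<1$ there are $0<c_1<C_1$ with the following property. Given at most $e^{C_0M}$ subspaces of dimension at most $(1-\eta)M$, with probability at least $1-2e^{-M}$ every $h$ in their union satisfies*

$$c_1\|h\|\le M^{-1/2}\|Gh\|\le C_1\|h\|.$$

**Proof.** The upper bound follows from (G1) and a union bound, with $C_1=2+\sqrt{2(C_0+1)}$.

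The unit sphere of each subspace has a $(c_1/C_1)$-net with at most $(3C_1/c_1)^{(1-\eta)M}$ points. By (G3), a net point $v$ has $\|Gv\|\le2c_1\sqrt M$ with probability at most $(2\sqrt e\,c_1)^M$. For small $c_1$, these probabilities sum to at most $e^{-M}$. The upper bound then extends the estimate from the nets to the spheres. ∎

**Proof of Theorem 1.** Let $j=\lfloor m/8\rfloor$, which is at least $2$ when $C$ is large. Put $H=M-\sqrt{Md}-j$, so that $H\ge m$ by (3.1). Let $\mathcal G$ be the event that

$$\|A\|\le a\qquad\text{and}\qquad\sqrt M\|Gh\|\ge H\|h\|\ \text{ for all }h\in\Sigma^{1/2}\mathcal D.$$

By (G1) and (G2), $\mathcal G$ fails with probability at most $e^{-N/2}+e^{-(j-1)^2/(2M)}$. On $\mathcal G$ we have $\|Ah\|\ge\varrho_1\|h\|$ on $\mathcal D$, where $\varrho_1=m/(M\sqrt\kappa)$.

Fix $0<\Delta\le\|x^*\|_1$ and apply Lemma 2 to

$$Q=\{\Sigma^{1/2}(x-x^*):\ \|x\|_1\le\|x^*\|_1-\Delta\}\subset\Sigma^{1/2}\mathcal D\setminus\{0\}.$$

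On $\mathcal G$ we have $0\notin GQ$. A point on an $n$-dimensional face of an $l_1$ ball has at most $n+1$ nonzero components, so $\|x_\Delta\|_0\le n+1$.

If $\mathcal G$ holds and $n\ge\sqrt{Md}+4j$, then the ratio in (4.6) is at least $H/(H-j)\ge e^{j/M}$. By Markov's inequality, this has probability at most $e^{-2j^2/M}$. Take $\theta$ from Lemma 3. Outside an event of probability $e^{-2j^2/M}+2N3^{-j}$, the event $\mathcal G$ then implies

$$|E_{2\theta}(\Delta)|\le\sqrt{Md}+5j+2\le\sqrt{Md}+m\le k-m.\tag{4.11}$$

Apply (4.11) at every point of the set $\mathcal N$ from Lemma 4, with $\varrho=\varrho_1$. The size of $\mathcal N$ is at most an absolute power of $N\kappa$. By (3.1), the total failure probability is at most $Ce^{-cm^2/M}$. Outside this event, Lemma 4 gives assumption (b) of Lemma 1.

It remains to check (a) for $k$-sparse $x$. The vector $x-x^*$ lies in the span of $x^*$ and $k$ coordinate vectors. There are finitely many such spaces, each of dimension at most $k+1\le M$, so $A$ is almost surely injective on all of them. Thus (a) holds with some $\varrho>0$, and Lemma 1 gives (3.2).

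Under the additional assumptions, there are at most $2^N\le e^{M/\varepsilon}$ of these spaces, each of dimension at most $(1-\varepsilon)M$. Apply Lemma 5 to their images under $\Sigma^{1/2}$. Then $s\varrho^2\ge\varrho^2/a^2$, $\theta$ and $m/N$ are all bounded below in terms of $\varepsilon$. The extra failure probability $2e^{-M}$ is absorbed in the stated bound. ∎

## 5. Proof of Theorem 2

Put $K=k+1$ and $T(z)=S_{|z|_{[K]}}(z)$. The map $T$ can increase the distance to $x^*$. We therefore correct the squared distance by the $l_1$ deficit, and define

$$D(x)=\|x^*\|_1-\|x\|_{(K)},\qquad V(x)=\|x-x^*\|^2-\frac{D(x)_+^2}K.$$

If $k\ge k^*$, then $D(x)\le\|x^*\|_1-\|x_{I^*}\|_1\le\sqrt{k^*}\|x-x^*\|$. Hence

$$(1-k^*/K)\|x-x^*\|^2\le V(x)\le\|x-x^*\|^2.\tag{5.1}$$

**Lemma 6.** *For every $z\in\mathbf R^N$, we have $V(T(z))\le V(z)$.*

**Proof.** Let $\tau=|z|_{[K]}$, $x=T(z)$ and $u=z-x$. Then

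$$\|u\|_\infty\le\tau,\qquad\langle u,x\rangle=\tau\|x\|_1,\qquad\|u\|^2\ge K\tau^2.$$

Also $D(x)=\|x^*\|_1-\|x\|_1=D(z)+K\tau$. Therefore

$$\|z-x^*\|^2-\|x-x^*\|^2=2\langle u,x-x^*\rangle+\|u\|^2\ge-2\tau D(x)+K\tau^2=\frac{D(z)^2-D(x)^2}K.$$

Since $D(z)\le D(x)$, the last numerator is at least $D(z)_+^2-D(x)_+^2$. ∎

The next lemma turns a short dual solution of BP into a convergence guarantee. Put

$$\beta=\max_{\|v\|=1}\frac{\|A^Tv\|_{(K)}}K.$$

**Lemma 7.** *Let $A$ be any matrix and $k\ge k^*$. Assume that $\|A(x-x^*)\|\ge\varrho\|x-x^*\|$ for all $k$-sparse $x$. Let $w$ satisfy $\|A^Tw\|_\infty\le1$ and $\langle w,y\rangle=\|x^*\|_1$. If*

$$\gamma:=1-\beta\|w\|-sL/2>0,$$

*then the plain rule satisfies*

$$\|x^{(t)}-x^*\|^2\le\frac K{K-k^*}\,(1-2s\gamma\varrho^2)^t\,\|x^*\|^2.$$

**Proof.** Let $x=x^{(t)}$, which is $k$-sparse, and let $r=y-Ax$. Let $\Omega$ consist of $I^*$, the support of $x$, and the positions of $K$ largest magnitudes of $z^{(t+1)}$. Then $|\Omega|\le3k+1$.

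Let $z$ agree with $z^{(t+1)}$ on $\Omega$ and vanish elsewhere. Then $T(z)=x^{(t+1)}$, and

$$\|z-x^*\|^2\le\|x-x^*\|^2-2s\|r\|^2+s^2L\|r\|^2.$$

The triangle inequality gives $D(z)\ge D(x)-sK\beta\|r\|$. The function $c\mapsto c_+^2$ is convex and nondecreasing, so

$$\frac{D(z)_+^2}K\ge\frac{D(x)_+^2}K-2s\beta\|r\|\,D(x)_+.$$

Finally,

$$D(x)=\|x^*\|_1-\|x\|_1\le\langle w,y\rangle-\langle A^Tw,x\rangle\le\|w\|\|r\|.$$

Combining these three estimates with Lemma 6 and (5.1), we obtain

$$V(x^{(t+1)})\le V(x)-2s\gamma\|r\|^2\le(1-2s\gamma\varrho^2)V(x).$$

The factor is nonnegative, because $\varrho^2\le L$ and $2sL(1-sL/2)\le1$. Iterating and using (5.1) again completes the proof. ∎

We need two published results.

**(DT)** (Donoho and Tanner [6].) Let $A'$ be an $M\times N'$ matrix with independent, identically distributed centered Gaussian entries. Suppose that $N'/M\to\infty$ and $\log N'=o(M)$, and fix $\eta>0$. If $M\ge2(1+\eta)k^*\log(N'/M)$, then BP recovers a prescribed $k^*$-sparse vector with probability tending to one. If $M\ge2e(1+\eta)k^*\log(N'/M)$, then with probability tending to one it recovers all of them.

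**(G4)** (Gordon's form of Dvoretzky's theorem [18], with Gaussian concentration.) Let $G$ be an $M\times N$ standard Gaussian matrix and $g\sim N(0,I_N)$. With probability at least $1-2e^{-u^2/2}$, every unit vector $v$ satisfies

$$\big|\,\|G^Tv\|_{(n)}-\mathbb E\|g\|_{(n)}\big|\le\sqrt n\,(\sqrt M+u).$$

If $n\to\infty$ and $N/n\to\infty$, then

$$\mathbb E\|g\|_{(n)}=(1+o(1))\,n\sqrt{2\log(N/n)}.\tag{5.2}$$

To see this, put $c=\sqrt{2\log(N/n)}$. The upper bound follows from $\|g\|_{(n)}\le nc+\sum_i(|g_i|-c)_+$, where the sum has mean at most $n$. For the lower bound, fix $\eta>0$. The number of indices with $|g_i|\ge(1-\eta)c$ is binomial, and its mean divided by $n$ tends to infinity.

**Proof of Theorem 2.** We obtain a short dual solution by solving BP with additional columns. All estimates below hold with probability tending to one.

Append independent $N(0,I_M/M)$ columns to $A$, to get a matrix $A'$ with

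$$N'=\lceil Me^{(1+\varepsilon/2)\ell}\rceil$$

columns. Pad $x^*$ with zeros. By (DT), BP with the matrix $A'$ recovers the prescribed signal in case (i), and all the stated signals in case (ii). For each such signal, linear programming duality gives a vector $w$ with

$$\|A'^Tw\|_\infty\le1,\qquad\langle w,y\rangle=\|x^*\|_1.$$

Apply (G4) and (5.2) to $A'$, with $n=M$ and $u=M^{1/4}$. Uniformly over all these $w$,

$$1\ge\frac{\|A'^Tw\|_{(M)}}M\ge(1-o(1))\sqrt{\frac{2(1+\varepsilon/2)\ell}M}\ \|w\|.$$

Next apply (G4) and (5.2) to $A$, with $n=K$. Since $K\ge200M/(\varepsilon^2\ell)$, we have $\log(N/K)\le\ell+\log\ell$, and so

$$\beta\le(1+o(1))\left(\sqrt{\frac{2\ell}M}+\frac1{\sqrt K}\right)\le(1+o(1))\Big(1+\frac\varepsilon{20}\Big)\sqrt{\frac{2\ell}M}.$$

Because $(1+\varepsilon/2)^{-1/2}\le1-\varepsilon/6$, the two estimates give $\beta\|w\|\le1-\varepsilon/10$ for large $M$. Hence $\gamma\ge\varepsilon/20$ in Lemma 7.

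We also have $k^*\le M/(2\ell)\le k/2$ and $2k\le M$. Almost surely any $2k$ columns of $A$ are independent, so a single $\varrho>0$ serves for all the signals. Lemma 7 now proves (i) and (ii).

For the smallest admissible $k$, we have $3k+1=o(M)$ and $\log\binom N{3k+1}=O(M/\varepsilon^2)$. Lemma 5, applied to the coordinate subspaces, bounds $L$ above and $\varrho$ below in terms of $\varepsilon$. So $s$ and $q$ can be chosen to depend only on $\varepsilon$. ∎

## 6. Related Work

We first discuss earlier analyses of AIT algorithms, then other algorithms, and finally the results closest to Lemma 2.

**(i) On related work of AIT algorithms.** For the soft algorithm, Maleki [10] required $\mu<1/(4.1k^*)$ and $k=k^*$. Zeng, Lin and Xu [12] allowed $k^*\le k<1/(4\mu)$. Wang et al. [13] obtained $\mu<1/(2k^*-1)$, and alternatively a restricted isometry constant of order $1/\sqrt{k^*}$. For Gaussian matrices, all these conditions are quadratic in $k^*$.

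The hard algorithm needs only $O(k^*\log(N/k^*))$ equations [9], but the recovery regions proved in [21], [22] lie far inside those of BP. Jain, Tewari and Kar [23] showed that it benefits from an enlarged sparsity level. Liu and Barber [24] extended that analysis to other thresholding operators through their relative concavity, a criterion that gives no guarantee for soft thresholding. Lemma 7 instead uses the fact that $x^*$ solves (1.2).

**(ii) On comparison with other algorithms.** Table 1 lists sufficient numbers of equations, to leading order, together with the information each method needs.

*Table 1. Gaussian equations sufficient for recovery, with $\ell=\log(N/M)$. Entries involving $\ell$ refer to $\Sigma=I$ and $M/N\to0$. A dash means that no bound is quoted.*

| Method | Given signal | All signals | Information on $x^*$ |
|---|---|---|---|
| BP [6], [7] | $d$ | $2ek^*\ell$ | none |
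| Soft AIT [10], [12], [13] | $O((k^*)^2\log N)$ | same | $k^*$ or a bound on it |
| Hard AIT [9] | $O(k^*\log(N/k^*))$ | same | $k^*$ or a bound on it |
| Projected gradient [25] | $d$ | – | $l_1$ norm of $x^*$ |
| Soft AIT, monotone rule (Corollary 1) | $d$ | – | none |
| Soft AIT, plain rule (Theorem 2) | $2k^*\ell$ | $2ek^*\ell$ | none |

Approximate message passing [15], [26] reaches the weak curve for matrices with independent entries, in the limit of large dimension followed by many iterations. It adds a memory term to the iteration. Theorem 1 needs no such term, gives exact convergence in finite dimension, and allows an unknown covariance.

Any convergent solver for (1.2) naturally shares the transition of BP. Continuation methods [27], [28] decrease the threshold along a prescribed schedule, and have linear rates under restricted eigenvalue or coherence conditions. What is shown here is that the order statistic itself produces a schedule that works up to the transition.

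Our results do not conflict with the experiments of [14], which used a different tuning of the threshold and the step size.

**(iii) On the size of Lasso supports.** The approximate relation $\|Gh\|/\|h\|\approx(M-n)/\sqrt M$ between residual, error and support size is familiar from the exact asymptotics of the Lasso. See Miolane and Montanari [29] and, for correlated designs, Celentano, Montanari and Wei [30]. Those works also control nearly active columns, for noisy data and penalties in a compact range.

Lemma 2 is a one-sided, finite-dimensional form of this relation, valid for every polytope. Its decomposition by faces is in the spirit of the angle formulas used in [6]. Together with Lemmas 3 and 4, it controls the whole noiseless path for any dynamic range.

## 7. Conclusion

We have shown that adaptive soft thresholding needs, to leading order, no more Gaussian equations than Basis Pursuit. With the monotone rule this holds at every undersampling ratio and for correlated designs, and $k=M-1$ is a universal choice. With the plain rule it holds as $M/N\to0$, for both the weak and the strong threshold. Overestimating the sparsity is central to both results. Indeed, for $k=k^*$ the true solution is an unstable fixed point of the plain rule throughout the proportional regime.

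Our results concern the soft thresholding function with a reduced step size, and we do not prove that the algorithms fail wherever BP fails. It remains open whether the plain rule reaches the exact transition at a fixed ratio $M/N$.

## References

[1] D. L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory, 52: 1289–1306, 2006.

[2] E. J. Candès, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inf. Theory, 52: 489–509, 2006.

[3] J. A. Tropp and A. C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inf. Theory, 53: 4655–4666, 2007.

[4] D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal., 26: 301–321, 2009.

[5] S. S. Chen, D. L. Donoho and M. A. Saunders, Atomic decomposition by basis pursuit, SIAM J. Sci. Comput., 20: 33–61, 1998.

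[6] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc., 22: 1–53, 2009.

[7] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference, 3: 224–294, 2014.

[8] I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math., 57: 1413–1457, 2004.

[9] T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal., 27: 265–274, 2009.

[10] A. Maleki, Coherence analysis of iterative thresholding algorithms, 47th Allerton Conference, 2009; arXiv:0904.1193.

[11] Z. Xu, X. Chang, F. Xu and H. Zhang, $L_{1/2}$ regularization: a thresholding representation theory and a fast solver, IEEE Trans. Neural Netw. Learn. Syst., 23: 1013–1027, 2012.

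[12] J. Zeng, S. Lin and Z. Xu, Sparse solution of underdetermined linear equations via adaptively iterative thresholding, arXiv:1310.3954, 2013.

[13] Y. Wang, J. Zeng, Z. Peng, X. Chang and Z. Xu, Linear convergence of adaptively iterative thresholding algorithms for compressed sensing, arXiv:1408.6890, 2014.

[14] A. Maleki and D. L. Donoho, Optimally tuned iterative reconstruction algorithms for compressed sensing, IEEE J. Sel. Top. Signal Process., 4: 330–341, 2010.

[15] D. L. Donoho, A. Maleki and A. Montanari, Message-passing algorithms for compressed sensing, Proc. Natl. Acad. Sci. USA, 106: 18914–18919, 2009.

[16] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Comm. Pure Appl. Math., 63: 1–38, 2010.

[17] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inf. Theory, 55: 2183–2202, 2009.

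[18] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math., 50: 265–289, 1985.

[19] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$, Lecture Notes in Math., 1317: 84–106, 1988.

[20] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2: 183–202, 2009.

[21] J. D. Blanchard, C. Cartis, J. Tanner and A. Thompson, Phase transitions for greedy sparse approximation algorithms, arXiv:1004.1821, 2010.

[22] C. Cartis and A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406, 2013.[23] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137, 2014.

[24] H. Liu and R. F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, arXiv:1804.08841, 2018.

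[25] S. Oymak, B. Recht and M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, IEEE Trans. Inf. Theory, 64: 4129–4158, 2018.

[26] M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab., 25: 753–822, 2015.

[27] L. Xiao and T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim., 23: 1062–1091, 2013.

[28] Y. Jiao, B. Jin and X. Lu, Iterative soft/hard thresholding with homotopy continuation for sparse recovery, arXiv:1704.03121, 2017.

[29] L. Miolane and A. Montanari, The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, Ann. Statist., 49: 2313–2335, 2021.

[30] M. Celentano, A. Montanari and Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, Ann. Statist., 51: 2194–2220, 2023.
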